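# Order splitting and the sharp cost of a small fixed fee in portfolio optimization under liquidity risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve, to leading order in the fixed cost $k$, the portfolio problem of Ly Vath, Mnif and Pham, where orders move the price permanently and the investor must remain solvent under block liquidation. The utility is a power function with exponent in $(0,1)$, the single stock has a positive risk premium, and the price impact stays fixed as $k\to0$. The loss caused by the fee is of order $k^{1/3}$, $k^{1/2}$ or $k^{1/4}$, according as the Merton proportion is below, equal to or above one. In each case we identify the constant and give a strategy that attains it. In the last case both are expressed through a parabolic equation in one space variable. When the Merton proportion differs from one, we also determine, for every asymptotically optimal strategy, the leading-order number of orders, their size and the distribution of the position in the no-transaction band.

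**Keywords:** Impulse control, price impact, fixed cost, solvency constraint, asymptotic expansion.

**JEL Classification:** G11.

**MSC Classification (2020):** 93E20, 91G10, 49N25, 35K59.

## 1 Introduction

This paper studies the optimal strategy of a large investor in the liquidity model of Ly Vath, Mnif and Pham (2007). An order of $\zeta$ shares multiplies the price by $e^{\lambda\zeta}$ and costs a fixed fee $k$. The investor maximizes expected utility at a finite horizon, and the liquidation value of the portfolio must never be negative. Gaigi, Ly Vath, Mnif and Toumi (2015) approximate this impulse control problem by iterated optimal stopping and quantization, in order to see when the investor trades and how this depends on liquidity. We address these questions analytically for small fees, without assuming that the price impact is small.

The existing asymptotic results perturb a frictionless market. Altarovici, Muhle-Karbe and Soner (2015) show that a fixed cost alone gives a loss of order $k^{1/2}$, and that each order goes all the way to the frictionless target. A proportional cost $\varepsilon$ gives a loss of order $\varepsilon^{2/3}$; see Janeček and Shreve (2004) and Soner and Touzi (2013). Liu and Muhle-Karbe (2013) find the order $\varepsilon^{1/2}$ when a constant bound on the risky weight always binds. Cai, Rosenbaum and Tankov (2017) obtain lower bounds for tracking an exogenous target when the costs are homogeneous and balance on a single scale. For a large investor without fees, Bank and Baum (2004) show that execution costs can be avoided by splitting orders.

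In the present model the fee limits this splitting. The best order size is $\sqrt{2k/(\lambda P)}$, as in the lot-size formula of Harris (1913), and the two frictions together act as a proportional cost $\sqrt{2\lambda k/P}$. Orders and the no-transaction band therefore live on different scales. Moreover, a leveraged investor does not face a Merton problem in the limit. Solvency leaves a nonlinear bound on debt, which binds only part of the time.

For power utility and a Merton proportion $\pi>0$, we prove the following orders of magnitude, with their constants.

| | loss due to the fee | width of the band | number of orders |
|---|---|---|---|
| $0<\pi<1$ | $k^{1/3}$ | $k^{1/6}$ | $k^{-2/3}$ |
| $\pi=1$ | $k^{1/2}$ | – | – |
| $\pi>1$ | $k^{1/4}$ | $k^{1/4}$ | $k^{-3/4}$ |

For $\pi>1$, the last two columns refer to the periods when the bound on debt binds. These two columns describe every asymptotically optimal strategy, and hence any optimal one. To our knowledge, no expansion of this model was previously available.

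We borrow polynomial correctors from the literature on proportional costs, and the use of occupation measures from Cai, Rosenbaum and Tankov (2017). The limit problem is a constrained problem of the kind studied by Zariphopoulou (1994). We treat it through a constrained version of Black's equation for the risk tolerance; see Källblad and Zariphopoulou (2017) for the unconstrained equation.

Section 2 presents the model, and Section 3 solves the limit problem. Section 4 gives the trading algorithm and the main theorems, which are proved in Section 5. Section 6 discusses their financial meaning.

## 2 Problem formulation

### 2.1 The portfolio model

Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfying the usual conditions. The state $Z=(X,Y,P)$ consists of the cash, the number of shares and the price. Between orders, $Y$ is constant and
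$$dX=rX\,dt,\qquad dP=P(b\,dt+\sigma\,dW).$$
An order of size $\zeta$ changes $(x,y,p)$ into
$$(x-\zeta pe^{\lambda\zeta}-k,\;y+\zeta,\;pe^{\lambda\zeta}).$$
The liquidation value is
$$L(x,y,p)=\begin{cases}\max(x+ype^{-\lambda y}-k,\;x),&y\ge0,\\ x+ype^{-\lambda y}-k,&y<0.\end{cases}$$

A strategy $\alpha=(\tau_i,\zeta_i)$ consists of almost surely finitely many orders, at stopping times $0\le\tau_1\le\tau_2\le\dots<T$, with $\zeta_i$ measurable for $\mathcal F_{\tau_i}$. Orders with the same date are executed in succession, as in the iterative scheme of Gaigi et al. (2015). A strategy is admissible if $L\ge0$ at all times and after each order. We set
$$J^k(\alpha)=\mathbb E^{\mathbb P}\big[e^{-rT}U(L(Z_T))\big],\qquad v^k=\sup_{\alpha\text{ admissible}}J^k(\alpha).$$

**Standing assumptions.** We take $U(w)=w^\gamma/\gamma$ with $0<\gamma<1$, and assume $\lambda,\sigma>0$ and $b>r\ge0$. The initial state satisfies $x+ype^{-\lambda y}>0$, so that it is solvent for small $k$. All these data are fixed as $k\to0$. The Merton proportion is
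$$\pi=\frac{b-r}{(1-\gamma)\sigma^2}>0.$$

### 2.2 Reduced variables

The process $S=Pe^{-\lambda Y}$ is a geometric Brownian motion which does not depend on the strategy. Put
$$q=\sqrt{P/S},\qquad \phi=-\frac{\lambda X}{S},\qquad w=q^2-1-\phi,\qquad \kappa=\frac{\lambda k}{S}.$$
Thus $\phi$ is the scaled debt, and $V=Sw/\lambda=X+(P-S)/\lambda$ is the real wealth of Bank and Baum (2004). We write $q_0,w_0$ for the values before any order.

An order taking $q$ to $q'$ lowers $w$ by its *cost* $\kappa+c(q,q')$, where
$$c(q,q')=q^2-q'^2+2q'^2\log(q'/q).$$
The inequality $\log(q'/q)\ge1-q/q'$ and Taylor's formula give
$$c(q,q')\ge(q'-q)^2,\qquad c(q,q')=2(q'-q)^2\big(1+O(|q'/q-1|)\big).\tag{2.1}$$

Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=S_T^\gamma/\mathbb E^{\mathbb P}[S_T^\gamma]$. From now on $\mathbb E$ denotes expectation under $\mathbb Q$. The process $B_t=W_t-\gamma\sigma t$ is a $\mathbb Q$-Brownian motion, and between orders
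$$dw=-d\phi=\phi\,(\mu\,dt+\sigma\,dB),\qquad \mu=(1-\gamma)\sigma^2(\pi-1).\tag{2.2}$$
With $\hat L=\lambda L/S$ and $\beta=e^{-rT}\lambda^{-\gamma}\mathbb E^{\mathbb P}[S_T^\gamma]$, we have $J^k(\alpha)=\beta\,\mathbb E[U(\hat L_T)]$.

Let $G(x)=e^x-1-x$, and define the solvency margin
$$\mathcal N=\frac{\lambda(X+YS)}S=2\log q-\phi=w-G(2\log q).$$
Then $\hat L\le\mathcal N\le w$, with equalities when $q=1$. The state is solvent whenever $\mathcal N\ge\kappa$. Conversely, every solvent state has $\mathcal N\ge0$, and therefore
$$G(2\log q)\le w,\qquad G(\phi)\le w.\tag{2.3}$$
In particular $\phi\le f(w)$, where $f$ is the inverse of $G$ on $[0,\infty)$. The function $f$ is strictly concave, with $f\sim\sqrt{2w}$ at zero and $f\sim\log w$ at infinity.

**Remark 2.1** We do not use the viscosity characterization recalled as Theorem 2.1 in Gaigi et al. (2015), because its continuity assertion fails as stated. Take $r=0$, $y>0$ and $yS_0=k+h$ with $h>0$. The state $(0,y,p)$ is then interior to the solvency region. Doing nothing is admissible there, so its value is at least $\mathbb E^{\mathbb P}[U(k(S_T/S_0-1)^+)]$. This is a positive number independent of $h$ and $y$.

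Now start with $-h<x<0$. Solvency forces $V\ge k$ until the first order, so $\tilde V=V-k\mathbf 1_{\{\text{no order yet}\}}$ is nonnegative. It is a supermartingale under the risk-neutral measure, and $L(Z_T)\le\tilde V_T$. By Hölder's inequality the value is at most
$$C\big(h+(k+h)G(\lambda y)/(\lambda y)\big)^\gamma,$$
which is small when $h$ and $y$ are small. The value function thus jumps at $x=0$. For discontinuities in a related model with fixed costs, see Belak and Christensen (2019).

## 3 The limit problem

For a smooth function $u$ on $[0,T]\times(0,\infty)$, set
$$D(t,w,\phi)=-\big(u_t+\mu\phi u_w+\tfrac12\sigma^2\phi^2u_{ww}\big).$$
We look for $u$ with $u(T,\cdot)=U$, a feedback $\varphi$ and a multiplier $\nu\ge0$ such that
$$D=\nu\,(f-\phi)-\tfrac12\sigma^2u_{ww}\,(\phi-\varphi)^2\quad\text{for all }\phi,\qquad \nu\,(f-\varphi)=0.\tag{3.1}$$
For $\pi\le1$ the solution is Merton's:
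$$u=e^{\gamma\mu(\pi-1)(T-t)/2}\,U(w),\qquad \varphi=(\pi-1)w,\qquad\nu=0.$$

For $\pi>1$, write $\varphi_M=(\pi-1)w$ and consider the equation
$$\psi_t+\tfrac12\sigma^2(\psi\wedge f)^2\psi_{ww}+\mu(\psi-f)^+f\,(\psi/f)_w=0,\qquad \psi(T,\cdot)=\varphi_M-\frac{((\varphi_M-f)^+)^2}{\varphi_M}.\tag{3.2}$$
Throughout, $C$ denotes a finite constant which may change from line to line.

**Proposition 3.1** *(Regularity) Let $\pi>1$. Equation (3.2) has a solution $\psi$, of class $C^{1,2}$ for $t<T$, such that $\psi$ and $\psi_w$ are continuous up to $T$ and*
$$\frac{w\wedge1}C\le\psi\le Cw,\qquad \psi<2f,\qquad|\psi_w|\le C,\qquad|\psi_t|+|\psi_{ww}|\le C\,\frac{w+w^{-1}}{T-t}.\tag{3.3}$$
*There is a function $u\in C^{1,2}([0,T]\times(0,\infty))$ with $u(T,\cdot)=U$ which satisfies (3.1) with*
$$\varphi=\psi\wedge f,\qquad \nu=\mu u_w(\psi/f-1)^+.$$
*Moreover,*
$$U\le u\le CU,\qquad |u_t|\le CU,\qquad U'/C\le u_w\le CU',\qquad u_{ww}<0,\tag{3.4}$$
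*and $u_{wt}$, $u_{ww}$, $u_{www}$ are continuous and bounded by $C(w+w^{-1})^C$.*

**Proof.** *Step 1. Barriers.* Let $c_0=\sigma^2/(2\mu)$ and $\ell=f^2/(f+c_0)$. The function $h=ff'=f/(e^f-1)$ decreases with $f$, and $1-f/2\le h\le1$. Hence
$$\ell'=\frac{(f+2c_0)h}{(f+c_0)^2},\qquad \ell''\le-\frac{hf'}{(f+c_0)^2},\qquad(\ell/f)'=\frac{c_0f'}{(f+c_0)^2}.$$
It follows that
$$f^2\big(\tfrac12\sigma^2\ell''+\mu(\ell/f)'\big)\le\frac{\sigma^2f^2f'(1-h)}{2(f+c_0)^2}\le\frac\mu2\,\ell.$$
Given $0<\hat\psi\le2f$, consider the linear operator
$$\mathcal Ag=\tfrac12\sigma^2(\hat\psi\wedge f)^2g_{ww}+\mu(\hat\psi-f)^+f\,(g/f)_w.$$
Separating the cases $\hat\psi\le f$ and $\hat\psi>f$, we obtain
$$\mathcal A\ell\le\tfrac\mu2\,\ell,\qquad\mathcal Af<0.\tag{3.5}$$

*Step 2. A fixed point.* The variable $\eta=\int_1^w dw'/\ell(w')$ ranges over $\mathbb R$. Put $\chi=\psi/\ell$, $\hat\chi=\hat\psi/\ell$ and $F=f/\ell=1+c_0/f$. The equation $\psi_t+\mathcal A\psi=0$ becomes
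$$\chi_t+\tfrac12\sigma^2(\hat\chi\wedge F)^2\big(\chi_{\eta\eta}+\ell'\chi_\eta+\ell\ell''\chi\big)+\mu(\hat\chi-F)^+\big(\chi_\eta-(\log F)_\eta\,\chi\big)=0.\tag{3.6}$$
Since $\partial_\eta=\frac{fh}{f+c_0}\partial_f$, the functions $\ell'$, $\ell\ell''$ and $(\log F)_\eta$ are bounded and Lipschitz in $\eta$.

The terminal datum $\chi_T$, viewed as a function of $f$, is smooth and positive at $f=0$. It is $C^{1,1}$ across the single point where $\varphi_M=f$, and equals $(2-f/\varphi_M)F$ beyond that point. So $\chi_T$ belongs to $W^{2,\infty}$ in the variable $\eta$, is bounded away from zero, and is less than $2F$.

We use three classical facts; see Lieberman (1996, Chapters II, IV, V and VII). They concern a linear, uniformly parabolic equation on $[0,T)\times\mathbb R$ with bounded Hölder coefficients and terminal datum in $W^{2,\infty}$.

(a) There is a unique bounded classical solution. The interior Schauder estimates hold, as does the maximum principle for subsolutions bounded above.

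(b) Some Hölder norm of the solution is bounded in terms of the datum, the ellipticity and the sup norms of the coefficients only (Krylov–Safonov).

(c) The derivative $\chi_\eta$ is bounded and continuous up to $T$ (local $W^{2,1}_p$ estimates), and $|\chi_t|+|\chi_{\eta\eta}|\le C/(T-t)$.

Set $C_1=e^{\mu T/2}\sup\chi_T$. If $0<\hat\chi\le C_1\wedge2F$, then by (3.5) the coefficient of $\chi$ in (3.6) lies in a fixed interval $[-C_2,\mu/2]$. Set $c_1=e^{-C_2T}\inf\chi_T$. By (a) and (3.5), the map $\hat\chi\mapsto\chi$ preserves the bounds $c_1\le\hat\chi\le C_1\wedge2F$.

Adding the Hölder bound of (b), we get an invariant convex set which is compact for locally uniform convergence. The map is continuous on this set by (a). The Schauder–Tychonoff theorem gives a fixed point, and thus a solution $\psi$ of (3.2).

The bounds on the derivatives of $\psi$ follow from (c). The function $\psi-2f$ is nonpositive, negative at $T$, and a strict subsolution by (3.5). So it vanishes nowhere.

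*Step 3. Construction of $u$.* Let
$$A=\frac\mu{\sigma^2}\,\frac{2\varphi-\psi}{\varphi^2}>0,\qquad \Gamma=\frac\mu2(\psi_w-\psi A).$$
As a function of $(w,\psi)$, $A$ is $C^1$, with
$$\partial_\psi A=-\frac{\mu}{\sigma^2\varphi^2},\qquad \psi A=\frac\mu{\sigma^2}\Big(1-\big((\psi/f-1)^+\big)^2\Big).$$
Hence $\Gamma$ is bounded and continuous, and (3.2) reads $A_t=\Gamma_w$ with $A(T,w)=(1-\gamma)/w$. Define
$$\mathsf p=U'\exp\Big(\int_t^T\Gamma\,ds\Big),\qquad u=U+\frac\mu2\int_t^T\psi\,\mathsf p\,ds.$$
Then $\mathsf p_w=-A\mathsf p$, first in distributions and then classically. So $\mathsf p_t=-\Gamma\mathsf p=-\frac\mu2(\psi\mathsf p)_w$, and
$$u_w=\mathsf p,\qquad u_{ww}=-Au_w,\qquad u_t=-\tfrac\mu2\psi u_w.$$
These formulas give the stated bounds.

Finally, $D=u_w(\frac\mu2\psi-\mu\phi+\frac12\sigma^2A\phi^2)$. This quadratic function of $\phi$ vanishes at $\varphi$, where its slope is $-\nu$. This proves (3.1). □

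For every $\pi>0$, the bounds (3.4) hold, $\varphi$ is Lipschitz in $w$, and $|\varphi|\le Cw$. Define
$$v^0=\beta\,u(0,w_0),\qquad dw^*=\varphi(t,w^*)(\mu\,dt+\sigma\,dB),\quad w_0^*=w_0.$$
The process $w^*$ is positive, and $\sup_t(w_t^*+1/w_t^*)$ has moments of all orders.

Put $u(t,0)=0$ and $D(t,0,0)=0$. For an admissible strategy, let $d_i\ge0$ be the decrease of $u(t,w)$ caused by the $i$-th order. We define the *deficit*
$$\mathcal D=\int_0^TD(t,w_t,\phi_t)\,dt+\sum_id_i+\big(U(w_T)-U(\hat L_T)\big).$$
All three terms are nonnegative, by (2.3), (3.1) and $\hat L\le w$.

**Lemma 3.1** *For every admissible strategy, $u(t,w_t)$ is a supermartingale and*
$$v^0-J^k(\alpha)\ge\beta\,\mathbb E[\mathcal D].$$
*Equality holds if $\int u_w\phi\,dB$ is a martingale.*

**Proof.** By (2.3), $w=0$ forces $\phi=0$. By (2.2), this state can be reached only by an order, and it is absorbing. Itô's formula therefore gives
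$$u(t,w_t)+\int_0^tD\,ds+\sum_{\tau_i\le t}d_i=u(0,w_0)+\sigma\int_0^tu_w\phi\,dB.$$
This local martingale is nonnegative, hence a supermartingale. The claims follow. □

## 4 Asymptotic expansion and trading algorithm

### 4.1 The local coefficients

Let $s$ denote the value of $S$, and set
$$\theta(t,w,s)=2\sqrt{2\lambda/s}\;u_w(t,w).$$
We shall see that $\sqrt k\,\theta$ is the least utility cost of moving $q$ by one unit. For $\pi\ne1$ we use the notation below, where $R=\sqrt{1+w+\Phi(w)}$.

| | $n$ | $\rho$ | $\Phi$ | $m$ | $I$ | $\mathcal B$ | $\omega$ |
|---|---|---|---|---|---|---|---|
| $\pi<1$ | $2$ | $k^{1/6}$ | $(\pi-1)w$ | $-2\sigma^2R^2u_{ww}$ | $\mathbb R$ | $[-1,1]$ | $4/3$ |
| $\pi>1$ | $1$ | $k^{1/4}$ | $f$ | $2R\nu$ | $(-\infty,0]$ | $[-1,0]$ | $1/2$ |

In both cases $\rho^{n+1}=\sqrt k$ and $\omega=\int_{\mathcal B}(1-|\xi|^n)\,d\xi$. By (2.3), $q-R(w)\in I$ at every solvent state. Define
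$$a=(\sigma\Phi R')^2,\qquad \Delta=\Big(\frac{a\theta}{\omega m}\Big)^{\frac1{n+1}},\qquad\Lambda=m^{\frac1{n+1}}\Big(\frac{a\theta}\omega\Big)^{\frac n{n+1}}.\tag{4.1}$$
Where $m=0$ we have $\Delta=\infty$ and $\Lambda=0$. Elsewhere $\varphi=\Phi$ and
$$\Lambda=m\Delta^n,\qquad\omega\Lambda\Delta=a\theta.\tag{4.2}$$
A star denotes evaluation at $(t,w_t^*,S_t)$, as in $\Lambda_t^*$ or $u_w^*(t)$.

### 4.2 The trading algorithm

Let $M=\exp\big((\log\frac1k)^{2/3}\big)$, and let $[x]_\varepsilon=\frac12\big(x+\sqrt{x^2+\varepsilon^2}\big)$ be a smoothed positive part. If $\pi<1$, set $(\varphi_k,R_k,\Delta_k,\Lambda_k)=(\varphi,R,\Delta,\Lambda)$. If $\pi>1$, set
$$\varphi_k=f-[f-\psi]_{k^{1/6}},\qquad R_k=\sqrt{1+w+\varphi_k},\qquad\nu_k=\mu u_w[\psi/f-1]_{1/M},$$
and define $\Delta_k,\Lambda_k$ by (4.1), with $\nu_k$ in place of $\nu$.

The *band* is the interval $R_k+\rho\Delta_k\mathcal B$, evaluated at the current $(t,w,S)$. A *burst* moves $q$ to a given level at a single date, using the smallest number of equal steps of size at most $\sqrt{\kappa/2}$.

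**The strategy $\hat\alpha^k$.**

1. At time $0$, move $q$ by a burst to the midpoint of the initial band. If $\pi=1$, move it to $R_0=\sqrt{1+w_0}$ instead, and omit step 2.
2. Whenever $q$ meets an edge of the band, place one order which moves $q$ inwards by $\sqrt{\kappa/2}$.
3. Let $\tau$ be the first time when $t=T-k$, or $w$ or $S$ lies outside $(1/M,M)$, or the accumulated cost exceeds $k^{1/5}$. At time $\tau$, move $q$ to $1$ by a burst and stop trading.

**Theorem 4.1** *(Expansion) Under the standing assumptions, as $k\to0$,*
$$v^0-v^k\sim\beta K\times\begin{cases}k^{1/3},&0<\pi<1,\\k^{1/2},&\pi=1,\\k^{1/4},&\pi>1.\end{cases}$$
*The constant $K\in(0,\infty)$ is*
$$K=\mathbb E\int_0^T\Lambda_t^*\,dt\qquad\text{if }\pi\neq1,$$
$$K=2\sqrt{2\lambda/S_0}\;w_0^{\gamma-1}\Big(|R_0-q_0|+(R_0-1)\,e^{-(r/2+\sigma^2/8)T}\Big)\qquad\text{if }\pi=1.$$
*For small $k$ the strategy $\hat\alpha^k$ is admissible, and $J^k(\hat\alpha^k)$ has the same expansion as $v^k$.*

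We call a family of admissible strategies $\alpha^k$ *asymptotically optimal* if $v^k-J^k(\alpha^k)=o(v^0-v^k)$. Let $N_k$ be the number of orders. For the $i$-th order, let $\kappa_i$ and $c_i$ be the two parts of its cost, and let $P_i$ and $P_i'$ be the prices before and after it.

**Theorem 4.2** *(Structure of optimal strategies) Assume in addition that $\pi\ne1$. Every asymptotically optimal family has the following limits in probability.*

*(i) Number of orders:*
$$k\rho^{-n}N_k\to\frac n{2(n+1)}\int_0^T\frac{S_t\,\Lambda_t^*}{\lambda\,u_w^*(t)}\,dt.$$

*(ii) Size of orders:*
$$k\rho^{-n}\sum_{i\le N_k}\bigg(\frac{|\sqrt{P_i'}-\sqrt{P_i}|}{\sqrt{\lambda k/2}}-1\bigg)^2\to0.$$

*(iii) Position: let $\xi_t=(q_t-R(w_t))/(\rho\Delta_t^*)$. For every bounded continuous $g$ and every $t\le T$,*
$$\int_0^t\Lambda_s^*\,g(\xi_s)\,ds\to\frac1{|\mathcal B|}\int_{\mathcal B}g(\xi)\,d\xi\;\int_0^t\Lambda_s^*\,ds.$$

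*(iv) Shares of fees, price impact and misallocation in the loss:*
$$\rho^{-n}\Big(\sum_iu_w^*(\tau_i)\kappa_i,\ \sum_iu_w^*(\tau_i)c_i,\ \int_0^TD\,dt\Big)\to\frac{(n,\,n,\,2)}{2(n+1)}\int_0^T\Lambda_t^*\,dt.$$

**Remark 4.1** For $\pi>1$, $\Lambda_t^*$ is positive exactly when $\psi(t,w_t^*)>f(w_t^*)$. The theorems do not describe the optimal band at other times, which contribute only at lower order.

## 5 Convergence analysis

We first bound the deficit of an arbitrary strategy from below, and then estimate that of $\hat\alpha^k$ from above. We write $o_P(1)$ for convergence to zero in probability and $O_P(1)$ for tightness. Suprema over time include the intermediate states between orders with the same date. We denote by $\epsilon_i$ the absolute change of $q$ at the $i$-th order.

**Proposition 5.1** *(Stability) Consider admissible strategies with $\mathbb E[\mathcal D]=O(\varepsilon_k)$, where $\varepsilon_k\to0$. Then*
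$$\sum_i(\kappa_i+c_i)=O_P(\varepsilon_k),\qquad\sup_t|\log q_t|=O_P(1),\tag{5.1}$$
$$\sup_t|w_t-w_t^*|+\int_0^T(\phi_t-\varphi_t^*)^2\,dt=o_P(1).\tag{5.2}$$
*Moreover, uniformly in $i$,*
$$d_i=(1+o_P(1))\Big(\sqrt k\,\theta^*_{\tau_i}\epsilon_i+u_w^*(\tau_i)\big(\sqrt{\kappa_i}-\sqrt2\,\epsilon_i\big)^2\Big).\tag{5.3}$$

**Proof.** Since $u(t,w_t)\ge U(w_t)$ is a supermartingale, $\sup w=O_P(1)$. By (3.4), $\kappa_i+c_i\le C(\sup w)^{1-\gamma}d_i$. Together with (2.3), this gives (5.1).

Fix a large $j$, and stop when $w$ leaves $(1/j,j)$. Up to that time, (3.1) gives $\int(\phi-\varphi(t,w))^2dt\le C_j\mathcal D$. Hence
$$w_t=w_0+\int_0^t\varphi(s,w_s)(\mu\,ds+\sigma\,dB_s)+\mathcal R_t,\qquad\sup|\mathcal R|=o_P(1).$$
The solution of a Lipschitz stochastic equation depends continuously on its additive term, for uniform convergence in probability (Protter (2005), Chapter V). So $\sup|w-w^*|=o_P(1)$ up to and including the exit time. On the event that $w^*$ stays in $[2/j,j/2]$, exit therefore has vanishing probability. Letting $j\to\infty$ proves (5.2).

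By (2.1) and (5.1), $\max_i\epsilon_i=o_P(1)$ and $c_i=2\epsilon_i^2(1+o_P(1))$ uniformly. The mean value theorem and (5.2) then give
$$d_i=(1+o_P(1))\,u_w^*(\tau_i)(\kappa_i+2\epsilon_i^2).$$
Completing the square yields (5.3). □

Let $\pi\neq1$, and let $\mathbb J$ be an interval $[0,t]$ or $(t,T]$. We define the weighted turnover and the excess cost of wrongly sized orders by
$$\mathsf T_k=\rho\sum_{\tau_i\in\mathbb J}\theta_{\tau_i}^*\epsilon_i,\qquad\mathsf E_k=\rho^{-n}\sum_{\tau_i\in\mathbb J}u_w^*(\tau_i)\big(\sqrt{\kappa_i}-\sqrt2\,\epsilon_i\big)^2.$$
With $\xi$ as in Theorem 4.2, we define a random measure $\Pi_k$ on $I$ by
$$\int g\,d\Pi_k=\int_{\mathbb J}\Lambda_t^*\,g(\xi_t)\,dt.$$
Its mass is $\Lambda(\mathbb J):=\int_{\mathbb J}\Lambda_t^*\,dt$. The next lemma says that, in the limit, turnover bounds the density of this measure.

**Lemma 5.1** *Suppose that $\pi\ne1$ and $\mathbb E[\mathcal D]=O(\rho^n)$. For every continuous $g:I\to[0,\infty)$ with compact support,*
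$$\int g\,d\Pi_k\le\frac{\mathsf T_k}\omega\int_Ig(\xi)\,d\xi+o_P(1).$$

**Proof.** We may assume that $\int_Ig=\omega$. Let $\delta=q-R(w)$. By (2.1), $2\sqrt{\kappa_i}\,\epsilon_i\le\kappa_i+c_i$, so (5.1) gives $\rho\sum_i\epsilon_i=O_P(1)$. Proposition 5.1 also shows the following:

- The absolute jumps of $\delta$ differ from the $\epsilon_i$ by a total of $o_P(1)$.
- The supremum of $|\delta|$, its integrated absolute drift and its continuous quadratic variation are $O_P(1)$.
- The density $\sigma^2R'(w)^2\phi^2$ of this quadratic variation converges in $L^1(dt)$, in probability, to $\tilde a_t=(\sigma R'(w_t^*)\varphi_t^*)^2$.

Note that $\tilde a_t=a_t^*$ whenever $\Lambda_t^*>0$.

For $x\in I$, set $g_t(x)=\Lambda_t^*\,g(x/\Delta_t^*)/a_t^*$. By (4.2),
$$\int_Ig_t\le\theta_t^*,\qquad\int g\,d\Pi_k=\int_{\mathbb J}\tilde a_t\,g_t(\delta_t/\rho)\,dt.$$
The map $t\mapsto g_t$ is continuous in the sup norm, including at times when $\Lambda^*_t=0$.

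Fix a deterministic partition $(t_j)$ of $\mathbb J$. Define the $\mathcal F_{t_j}$-measurable function $h_j\in C^2(I)$ by
$$h_j(0)=0,\qquad h_j'(x)=\int_I\operatorname{sgn}(x-x')\,g_{t_j}(x')\,dx'.$$
Then $|h_j'|\le\theta_{t_j}^*$ and $h_j''=2g_{t_j}$. Itô's formula for $\rho^2h_j(\delta/\rho)$ gives
$$\int_{t_j}^{t_{j+1}}\tilde a_t\,g_{t_j}(\delta_t/\rho)\,dt\le\rho\,\theta_{t_j}^*\sum_{t_j<\tau_i\le t_{j+1}}\epsilon_i+o_P(1),$$
because the boundary terms, the drift and the stochastic integral are all $O_P(\rho)$.

Sum over $j$, and replace $g_{t_j}$ by $g_t$ and $\theta_{t_j}^*$ by $\theta_{\tau_i}^*$. The error is at most $O_P(1)$ times the oscillations of $g_t$ and $\theta_t^*$ on the cells. Let $k\to0$, and then let the mesh tend to zero. □

**Proposition 5.2** *(Lower bound) For any admissible strategies,*
$$\liminf\rho^{-n}\mathbb E[\mathcal D]\ge K\quad(\pi\ne1),\qquad \liminf k^{-1/2}\mathbb E[\mathcal D]\ge K\quad(\pi=1).$$

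**Proof.** We may work along a sequence on which the normalized expectations are bounded, so that Proposition 5.1 applies.

*Step 1. The case $\pi\neq1$.* By (3.1), $D\ge m\big(|q^2-R^2|/(2R)\big)^n$. Fix $j$, and put $\delta'=|\delta|\wedge j\rho$, where $\delta=q-R(w)$. Since $R\ge1$, for small $k$ we have $|q^2-R^2|/(2R)\ge\delta'(1-\delta'/2)$. By (5.2), uniformly in $t$,
$$\rho^{-n}D\ge m_t^*\big((|\delta_t|/\rho)\wedge j\big)^n-o_P(1).$$
The first term on the right is at least $\Lambda_t^*(|\xi_t|^n\wedge2)$ when $2\Delta_t^*\le j$. Also $\int_0^T\Lambda_t^*\mathbf 1_{\{2\Delta_t^*>j\}}dt\to0$ as $j\to\infty$. Hence
$$\rho^{-n}\int_{\mathbb J}D\,dt\ge\int(|\xi|^n\wedge2)\,d\Pi_k-o_P(1).\tag{5.4}$$

Let $\mathcal D(\mathbb J)=\int_{\mathbb J}D\,dt+\sum_{\tau_i\in\mathbb J}d_i$. Combining (5.3) and (5.4), we get
$$\begin{aligned}\rho^{-n}\mathcal D(\mathbb J)\ge{}&\Lambda(\mathbb J)+\mathsf E_k+\int\big((|\xi|^n\wedge2)-1\big)^+d\Pi_k\\&+\Big(\mathsf T_k-\int(1-|\xi|^n)^+\,d\Pi_k\Big)-o_P(1).\end{aligned}\tag{5.5}$$
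The last bracket is at least $-o_P(1)$, by Lemma 5.1. Taking $\mathbb J=[0,T]$ and using Fatou's lemma proves the claim.

*Step 2. The case $\pi=1$.* Here $u=U$, $\varphi=0$ and $w^*=w_0$. By (5.2), $q^2=1+w+\phi$ tends to $R_0^2$ in $L^2(dt)$, in probability. The terminal term of $\mathcal D$ also tends to zero. Since $G(2\log q_T)\le w_T-\hat L_T$, this gives $q_T\to1$.

Fix $0<h<T/2$. The orders in $[0,h]$ must move $q$ by at least $|R_0-q_0|-o_P(1)$, and those in $[T-h,T]$ by at least $R_0-1-o_P(1)$. Using (5.3) and letting $h\to0$, we obtain
$$k^{-1/2}\mathcal D\ge\theta_0^*\,|R_0-q_0|+\theta_T^*\,(R_0-1)-o_P(1).$$
Under $\mathbb Q$, the process $S$ has drift rate $r+\sigma^2$. So $\mathbb E[\theta_T^*]=\theta_0^*e^{-(r/2+\sigma^2/8)T}$, and Fatou's lemma concludes. □

**Proposition 5.3** *(Upper bound) For small $k$, the strategy $\hat\alpha^k$ is admissible and gives equality in Lemma 3.1. Its deficit satisfies*
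$$\limsup\rho^{-n}\mathbb E[\mathcal D]\le K\quad(\pi\ne1),\qquad \limsup k^{-1/2}\mathbb E[\mathcal D]\le K\quad(\pi=1).$$

**Proof.** We write $\tilde O(x)$ for a quantity bounded in absolute value by $CM^Cx$, with $C$ deterministic and independent of $k$. Every power of $M$ is $k^{-o(1)}$. All estimates up to $\tau$ are made on the region where $t\le T-k$ and $w,s\in[1/(2M),M]$. We assume $\pi\ne1$ until Step 5.

*Step 1. Admissibility.* For $\pi>1$, the relations $0\le[x]_\varepsilon-x^+\le\varepsilon/2$ and $[x]_\varepsilon[-x]_\varepsilon=\varepsilon^2/4$ give
$$|\varphi_k-\varphi|\le k^{1/6},\qquad\nu\,(f-\varphi_k)=\tilde O(k^{1/3}),\qquad f-\varphi_k\ge\frac{k^{1/3}}{CM^C},\qquad\nu\le\nu_k.\tag{5.6}$$
In both cases $\theta$, $\Delta_k$ and their reciprocals are $\tilde O(1)$. So are the first derivatives of $\theta$, $\Delta_k$ and $R_k$ in $(w,s)$. By Proposition 3.1, or the explicit formulas when $\pi<1$, their time derivatives and second derivatives are $\tilde O(\varsigma_t)$, where
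$$\varsigma_t=\frac1{T-t}+k^{-1/6}\mathbf 1_{\{\pi>1\}},\qquad\sqrt k\int_0^{T-k}\varsigma_t\,dt=\tilde O(\rho^nk^{1/12}).$$

In the band, $q\ge1$ and $|\phi|\le Cw$ for small $k$. We claim that there
$$\mathcal N\ge k^{1/3}/(CM^C).\tag{5.7}$$
For $\pi<1$, this holds because $\mathcal N=\log(1+\pi w)+(1-\pi)w+\tilde O(\rho)$. For $\pi>1$, note that at fixed $w$ the margin $\mathcal N$ is concave in $q^2$, equals $w$ at $q=1$, and vanishes at $q=R$. Since $1\le q\le R_k$, we get $\mathcal N\ge w(f-\varphi_k)/(w+f)$, and (5.6) applies.

An order of step 2 costs $2\kappa+\tilde O(k^{3/2})$. It shifts the band by only $\tilde O(k)$, so it leaves $q$ strictly inside the band. The cap on accumulated cost bounds the number of these orders.

By (2.1), a burst from $q$ to $q'$ costs at most
$$2\sqrt{2\kappa}\,|q'-q|+\tilde O(k)=\tilde O(\sqrt k).\tag{5.8}$$
In particular, the first burst ends inside the band. For each of the two bursts, (5.7) holds at both endpoints before costs are deducted. By concavity and (5.8), $\mathcal N\ge\kappa$ throughout the burst. Thus $\hat\alpha^k$ is admissible.

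The process $u_w\phi$ is bounded before $\tau$. Afterwards $\phi=-w$, and $w$ is a geometric Brownian motion. Equality therefore holds in Lemma 3.1, and $\hat L_T=w_T$.

*Step 2. The corrector.* In this proof only, let $\xi=(q-R_k)/(\rho\Delta_k)\in\mathcal B$. Since $\phi-\varphi_k=q^2-R_k^2$, relations (3.1), (4.2) and (5.6) give
$$D\le\rho^n\Lambda_k|\xi|^n+\tilde O(\rho^nk^{1/12}).\tag{5.9}$$
For $\pi>1$ we used here that $q\le R_k\le R$.

Let $H$ be a polynomial with $H''=\frac2\omega(1-|\xi|^n)$ on $\mathcal B$ and $H'=-1$ at the left end of $\mathcal B$. Then $H'=1$ at the right end. Put
$$\Psi=\sqrt k\,\theta\,\rho\Delta_k\,H(\xi)=\tilde O(\rho\sqrt k).$$
An order of step 2 lowers $\Psi$ by
$$\sqrt k\,\theta\sqrt{\kappa/2}+\tilde O(k^{3/2}/\rho)=2\kappa u_w+\tilde O(k^{3/2}/\rho)=(1+o(1))\,d_i,$$
where the $o(1)$ has a deterministic bound.

Let $a_k=(\sigma\varphi_k\,\partial_wR_k)^2$. Between orders, $\xi$ has drift $\tilde O(\varsigma_t/\rho)$ and variance rate $(a_k+\tilde O(\rho))/(\rho\Delta_k)^2$. Since $\omega\Lambda_k\Delta_k=a\theta$, the drift of $\Psi$ is
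$$\rho^n\Lambda_k\frac{a_k}a(1-|\xi|^n)+\tilde O(\sqrt k\,\varsigma_t).$$
The martingale part $\mathcal M$ of $\Psi$ has integrand $\tilde O(\sqrt k)$. Itô's formula between the two bursts yields
$$(1+o(1))\sum_{\text{step 2}}d_i=\rho^n\int_0^\tau\Lambda_k\frac{a_k}a(1-|\xi|^n)\,dt+\mathcal M_\tau+\tilde O(\rho^nk^{1/12}).\tag{5.10}$$

*Step 3. Early stopping is negligible.* By (5.8) and (5.10), the cost accumulated before the last burst is at most $\tilde O(k^{1/4})+\tilde O(1)|\mathcal M_\tau|$. By Chebyshev's inequality, it exceeds $k^{1/5}$ with probability $\tilde O(k^{3/5})$.

Up to $\tau$, the process $\log w$ has drift and volatility bounded uniformly in $k$, and its jumps have total size at most one. Hence $\sup_{t\le\tau}(|\log w_t|+|\log S_t|)$ has Gaussian tails, uniformly in $k$. Since $(\log M)^2=(\log\frac1k)^{4/3}$, we conclude that
$$\mathbb Q(\tau<T-k)=\tilde O(k^{3/5}).$$
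After the last burst, (3.4) gives
$$\mathbb E\Big[\int_\tau^TD\,dt\,\Big|\,\mathcal F_\tau\Big]=u(\tau,w_\tau)-\mathbb E[U(w_T)\,|\,\mathcal F_\tau]\le C(T-\tau)\,w_\tau^\gamma.$$
This period contributes $\tilde O(k^{3/5})$ to $\mathbb E[\mathcal D]$.

*Step 4. Passage to the limit.* Adding (5.8), (5.9) and (5.10), we obtain
$$\rho^{-n}\mathbb E[\mathcal D]\le(1+o(1))\,\mathbb E\int_0^\tau\big[\Lambda_k\max(1,a_k/a)\big](t,w_t,S_t)\,dt+o(1).$$
The ratio $a_k/a$ equals one if $\pi<1$. If $\pi>1$, it is bounded uniformly in $k$, because
$$0<\varphi_k\le f,\qquad |\partial_w\varphi_k|\le f'+|\psi_w|,\qquad R\le CR_k.$$
The integrand is thus bounded by $C(w+w^{-1}+s+s^{-1})^C$, and it is uniformly integrable by Step 3. In particular $\mathbb E[\mathcal D]=O(\rho^n)$, and Proposition 5.1 gives $w\to w^*$.

Now $\Lambda_k\to\Lambda$ locally uniformly, and $a_k/a\to1$ locally uniformly on $\{\Lambda>0\}$. The expectation therefore tends to $K$.

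*Step 5. The case $\pi=1$.* After the first burst, $\phi$ equals the cost of that burst. Up to $\tau$ we then have
$$\phi=\tilde O(\sqrt k),\qquad w=w_0-\phi,\qquad D=\tilde O(k),\qquad\mathcal N=\log(1+w_0)-\phi.$$
The cap on cost is not reached before the last burst. Admissibility and the estimate after $\tau$ follow as in Steps 1 and 3. By (5.8),
$$\mathbb E[\mathcal D]\le\sqrt k\,\big(\theta_0^*\,|R_0-q_0|+\mathbb E[\theta_\tau^*]\,(R_0-1)\big)+\tilde O(k^{3/5}).$$
Since $\mathbb E[\theta_\tau^*]\to\mathbb E[\theta_T^*]$, the proof is complete. □

**Proof of Theorem 4.1.** By Lemma 3.1 and Propositions 5.2 and 5.3, it remains to check that $0<K<\infty$. Finiteness follows from the polynomial bounds on $\Lambda$. Positivity is clear for $\pi\le1$.

For $\pi>1$, the relatively open set $\{\psi>f\}$ contains $(T,w)$ whenever $(\pi-1)w>f(w)$, which holds for all large $w$. The diffusion coefficient of $w^*$ is continuous and positive on $[0,T]\times(0,\infty)$. So $(t,w_t^*)$ spends positive time in this set with positive probability, and $K>0$. □

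**Proof of Theorem 4.2.** By Theorem 4.1 and Lemma 3.1, $\limsup\rho^{-n}\mathbb E[\mathcal D]\le\mathbb E[\Lambda([0,T])]$. By (5.5), $\rho^{-n}\mathcal D\ge\Lambda([0,T])-o_P(1)$. Since $\mathcal D\ge0$, it follows that $\rho^{-n}\mathcal D\to\Lambda([0,T])$ in $L^1$.

The lower bound (5.5) holds on both $[0,t]$ and $(t,T]$. Hence $\rho^{-n}\mathcal D(\mathbb J)\to\Lambda(\mathbb J)$ for $\mathbb J=[0,t]$, and each remaining term of (5.5) vanishes in probability:
$$\mathsf E_k\to0,\qquad\int\big((|\xi|^n\wedge2)-1\big)^+d\Pi_k\to0,\qquad\mathsf T_k-\int(1-|\xi|^n)^+\,d\Pi_k\to0.\tag{5.11}$$
The first limit gives (ii), since $|\sqrt{P_i'}-\sqrt{P_i}|=\epsilon_i\sqrt{S_{\tau_i}}$.

From any sequence $k\to0$, extract a subsequence along which (5.11) holds almost surely. We may also require that the error terms of Lemma 5.1 vanish almost surely, for a countable family of test functions which is dense among those supported in each bounded interval.

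Fix an outcome. By (5.11), the measures $\Pi_k$ are tight and the numbers $\mathsf T_k$ are bounded. Any limit point $(\Pi,\mathsf T)$ satisfies
$$\Pi(I\setminus\mathcal B)=0,\qquad\Pi\le\frac{\mathsf T}\omega\,d\xi,\qquad\int_{\mathcal B}(1-|\xi|^n)\,d\Pi=\mathsf T.$$
Since $\int_{\mathcal B}(1-|\xi|^n)\,d\xi=\omega$, these relations force $\Pi=(\mathsf T/\omega)\,d\xi$ on $\mathcal B$. The mass of $\Pi$ is $\Lambda(\mathbb J)$, so
$$\mathsf T=\frac{\omega}{|\mathcal B|}\,\Lambda(\mathbb J)=\frac n{n+1}\,\Lambda(\mathbb J).$$
The limit point is unique. This proves (iii) and the convergence of $\mathsf T_k$ in probability.

Finally, let
$$\mathsf F_k=\rho^{-n}\sum_{\tau_i\in\mathbb J}u_w^*(\tau_i)\,\kappa_i,\qquad \mathsf I_k=2\rho^{-n}\sum_{\tau_i\in\mathbb J}u_w^*(\tau_i)\,\epsilon_i^2.$$
Then $\mathsf F_k+\mathsf I_k=\mathsf T_k+\mathsf E_k$, and the triangle inequality gives $(\sqrt{\mathsf F_k}-\sqrt{\mathsf I_k})^2\le\mathsf E_k$. So both tend to $\frac n{2(n+1)}\Lambda(\mathbb J)$. Together with $c_i=2\epsilon_i^2(1+o_P(1))$, (5.3) and the limit of $\rho^{-n}\mathcal D(\mathbb J)$, this proves (iv).

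The limit of $\mathsf F_k$ holds for every $t$, so the corresponding measures on $[0,T]$ converge weakly in probability. Integrating the continuous process $S_t/(\lambda u_w^*(t))$ against them gives (i). □

## 6 Financial interpretation

**Order size.** By Theorem 4.2(ii), the orders that matter at leading order all move $\sqrt P$ by the same amount, $\sqrt{\lambda k/2}$. Their size $\sqrt{2k/(\lambda P)}$ involves neither wealth nor risk aversion. It is much smaller than the band, so the investor does not trade back to the target, as one would with a fixed cost alone.

**The unleveraged investor.** For $\pi\le1$, $v^0$ is Merton's value at the initial real wealth. Let $V^*$ be the corresponding Merton wealth and $P^*=S+\lambda\pi V^*$. For $\pi<1$, formula (4.1) says that, to leading order, the risky fraction $1-X/V$ is kept within $\pi\pm\Delta^\pi_t$, where
$$\Delta_t^\pi=\Big(\frac{3\pi^2(1-\pi)^2}{2(1-\gamma)}\Big)^{1/3}\Big(\frac{2\lambda k}{P_t^*}\Big)^{1/6}.$$
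Theorem 4.1 then reads
$$v^0-v^k\sim\frac{\gamma(1-\gamma)\sigma^2}2\;\mathbb E^{\mathbb P}\Big[e^{-rT}U(V_T^*)\int_0^T(\Delta_t^\pi)^2\,dt\Big].$$
This is the classical band for a proportional cost $\sqrt{2\lambda k/P^*}$, although the model has no bid-ask spread. Fees, price impact and misallocation each account for one third of the loss.

**The leveraged investor.** For $\pi>1$, solvency bounds the scaled debt by $f(w)$, which grows only logarithmically. The leading loss arises while this bound binds, and the band then lies just below it. Fees and price impact each account for a quarter of the loss, and misallocation for the other half.

**Consequence for iterated optimal stopping.** The $j$-th iterate in Gaigi et al. (2015) is the value with at most $j$ orders. By Theorem 4.2(i), its error can be $o(v^0-v^k)$ only if $j$ is at least a constant times $k^{-2/3}$ when $\pi<1$, or $k^{-3/4}$ when $\pi>1$. Their example has $\pi=3.2$ and so belongs to the leveraged case. It also has a very small scaled wealth $w_0=\lambda V_0/S_0$. We have not proved that the expansions are uniform as $w_0\to0$, and make no quantitative comparison with their tables.
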